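\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Minimal-error restarts give randomized surrounding methods\\ Krylov-type convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restarted randomized surrounding method is studied in which the weights of the reflected points are computed by minimizing the error exactly. The analysis shows that it attains, in mean square and without any spectral information, the rate of the optimally tuned accelerated Kaczmarz method up to a factor depending only on the restart number. Moreover, outlying singular values at both ends of the spectrum affect its complexity only logarithmically, although every row is drawn independently. Examples show that the gain over the accelerated Kaczmarz bound is unbounded.
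\end{abstract}

\section{Introduction}

We are concerned with a consistent linear system
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m,
\end{equation}
where $A$ has nonzero rows and singular values $\sigma_1\ge\dots\ge\sigma_n>0$. Put $\mu_j=\sigma_j^2/\|A\|_F^2$. The complexity of a method is the number of sampled rows that it needs to reduce the mean squared error by a factor $\varepsilon$.

The randomized Kaczmarz method has complexity $O(\mu_n^{-1}\ln\frac1\varepsilon)$ \cite{SV}. Nesterov acceleration lowers this to $O(\sqrt{\nu/\mu_n}\ln\frac1\varepsilon)$ \cite{LS,LW,GHRS}, with $\nu\in[n,\mu_n^{-1}]$ defined in \eqref{eq:nu}, when the parameters are tuned to $\mu_n$ and $\nu$. See \cite{FQ} for restarts with unknown $\mu_n$. The block method Kaczmarz++ \cite{DNRY} also removes a prescribed number of large singular values from the rate. Its guarantee uses a Hadamard transform of the whole matrix and does not cover small outliers. Clustered spectra can be exploited with independent samples if the clusters are located in advance and a fourth moment condition holds \cite{BSLS}.

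Steinerberger \cite{St} replaced projections by reflections. The resulting points lie on a sphere around the solution, and he asked whether its center can be estimated better than by their average. Yin, Li and Zheng \cite{YLZ} restarted the reflections at the average of $q$ points and proved linear convergence. Block and Douglas--Rachford variants followed in \cite{Shao,HSX,GXHX}. In another line of work, Rieger \cite{Ri} extended the Gearhart--Koshy line search \cite{GK} to an error minimization over affine spaces, and observed that it preserves the rate of \cite{SV} for random rows. Related adaptive methods are found in \cite{ZHSX,SHX}. As far as we know, none of these methods has been proved to be accelerated in mean square when rows are drawn independently.

In this paper, we keep the reflections, the sampling rule and the averages of \cite{YLZ}, and occasionally move the restart point by an affine search of Rieger's type. For fixed $q$, the work per reflection remains $O(n)$. The method is shown to have complexity $O(\sqrt{\nu/\mu_n}\ln\frac1\varepsilon)$ without tuning. Our main result, Theorem \ref{th:main}, goes beyond this rate. It implies the complexity
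\begin{equation}\label{eq:intro}
O\bigg(\nu\sum_{j\le r}\ln\frac{\sigma_j}{\sigma_{r+1}}
+\nu\,\frac{\sigma_{r+1}}{\sigma_{n-s}}
\Big(\sum_{j>n-s}\ln\frac{\sigma_{n-s}}{\sigma_j}+\ln\frac2\varepsilon\Big)\bigg)
\end{equation}
for every matrix and simultaneously for all $r,s\ge0$ with $r+s<n$. This is a randomized counterpart of the outlier bounds of Axelsson and Lindskog \cite{AL} for conjugate gradients, with $\nu$ sampled rows in place of a matrix--vector product. Their polynomial argument is not available here, because the iteration operator is drawn afresh at every step.

Section 2 reviews the method of \cite{YLZ} and describes the new restarts. The convergence theorems are proved in Section 3. Section 4 compares the bounds on examples, and Section 5 concludes.

\section{The surrounding method with minimal-error restarts}

This section fixes the notation, explains why the averaging rule has to be changed, and states the algorithm.

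Let $a_i^T$ be the $i$th row of $A$ and $x_*$ the solution of \eqref{eq:sys}. Row indices are always drawn independently with probabilities $\|a_i\|^2/\|A\|_F^2$. For the random unit vector $u=a_i/\|a_i\|$, set
\[
M=\E\,uu^T=A^TA/\|A\|_F^2,\qquad \mathcal L=I-2M.
\]
For $W\succeq0$, write $\|v\|_W^2=v^TWv$, let $\dist_W$ be the associated distance, and let $\vartheta(W)$ be the least $t$ with $\E[(u^TWu)uu^T]\preceq tM$. The function $\vartheta$ is monotone, subadditive and positively homogeneous, and $\vartheta(I)=1$. Define
\begin{equation}\label{eq:nu}
\nu=\vartheta(M^{-1}),\qquad
\eta=\max_{v\ne0}\frac{\E(u^Tv)^4}{\|v\|_M^4}\ge1 .
\end{equation}
Here $\nu$ is the parameter of \cite{GHRS}. Monotonicity gives $\nu\le1/\mu_n$. Taking the trace against $M^{-1}$ gives $n^2\le\E(u^TM^{-1}u)^2\le\nu n$, so $\nu\ge n$. If the rows have equal norms, then $u^TM^{-1}u\le m$ and hence $\nu\le m$.

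Fix $q\ge2$. One \emph{cycle} of the restarted randomized surrounding (RRS) method starts at a point $y^{(0)}$, computes
\begin{equation}\label{eq:cycle}
y^{(j)}=y^{(j-1)}+2\,\frac{b_{i_j}-a_{i_j}^Ty^{(j-1)}}{\|a_{i_j}\|^2}\,a_{i_j},
\qquad j=1,\dots,q-1,
\end{equation}
and returns $\bar y=\frac1q\sum_{j=0}^{q-1}y^{(j)}$. By \cite[Theorem 3.1]{YLZ}, for $n\ge2$ a cycle multiplies the mean squared error by at most
\[
\gamma=\frac1q+\frac2{q^2}\sum_{j=1}^{q-1}(q-j)(1-2\mu_n)^j .
\]
No sharper analysis of RRS can improve the order of its dependence on $\mu_n$. Indeed, $\E(y^{(j)}-x_*)=\mathcal L^j(y^{(0)}-x_*)$. Suppose that $n\ge2$ and that $x_0-x_*$ is an eigenvector of $M$ for $\mu_n$. For any prescribed cycle lengths and convex weights, the output $x$ after $N$ reflections then satisfies
\begin{equation}\label{eq:barrier}
\E\|x-x_*\|^2\ge\|\E(x-x_*)\|^2\ge(1-2\mu_n)^{2N}\|x_0-x_*\|^2 .
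\end{equation}

The reflected points do, however, reveal the progress of a cycle. They are all at the same distance from $x_*$, and therefore
\begin{equation}\label{eq:var}
\|y^{(0)}-x_*\|^2-\|\bar y-x_*\|^2
=\frac1q\sum_{j=0}^{q-1}\|y^{(j)}-\bar y\|^2
=\frac1{q^2}\sum_{i<j}\|y^{(i)}-y^{(j)}\|^2 .
\end{equation}
Algorithm \ref{alg} uses this information after every $p$ cycles. Each of its outer steps contains $\ell=p(q-1)$ reflections.

\begin{algorithm}[H]
\caption{Randomized surrounding with minimal-error restarts}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, $x_0$, integers $q\ge2$ and $p\ge1$.
\For{$k=0,1,2,\dots$}
\State $z\gets x_k$, $\delta_k\gets0$
\For{$i=1,\dots,p$}
\State Run the cycle \eqref{eq:cycle} from $y^{(0)}=z$
\State $z\gets\bar y$, \quad $\delta_k\gets\delta_k+\frac1q\sum_j\|y^{(j)}-\bar y\|^2$
\EndFor
\State $d_k\gets x_k-z$
\State $x_{k+1}\gets$ the point of $x_k+V_{k+1}$ nearest to $x_*$
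\EndFor
\end{algorithmic}
\end{algorithm}

We put $V_0=\{0\}$ and consider two search spaces:
\begin{align*}
\text{full memory:}\quad&V_{k+1}=\spn\{d_0,\dots,d_k\},\\
\text{short memory:}\quad&V_{k+1}=\spn\{x_k-x_t,\ d_t+\dots+d_k:\ t\in\mathcal T_k\},
\end{align*}
where $\mathcal T_k=\{2^j\lfloor k/2^j\rfloor:j\ge0\}$. In both cases $d_k\in V_{k+1}$, and $x_{k+1}$ is an affine combination of the points produced by the cycles. For $q=2$, the full memory version is Rieger's random Kaczmarz method with affine search \cite{Ri}, with unlimited memory and epochs of length $\ell$.

The search does not require $x_*$. With $e_k=x_k-x_*$, identity \eqref{eq:var} gives
\begin{equation}\label{eq:delta}
0\le\delta_k=\|e_k\|^2-\|e_k-d_k\|^2=2e_k^Td_k-\|d_k\|^2 .
\end{equation}
Thus $d_k^Tx_*$ is known, and so is $v^Tx_*$ for every linear combination $v$ of $d_0,\dots,d_k$. If the columns of $U$ are the vectors spanning $V_{k+1}$, then $x_{k+1}=x_k-U(U^TU)^\dagger U^Te_k$ can be computed.

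With full memory, the search reduces to
\[
x_{k+1}=x_k-\frac{\delta_k+\|d_k\|^2}{2\|w_k\|^2}\,w_k,
\]
where $w_k$ is the component of $d_k$ orthogonal to $V_k$, and $x_{k+1}=x_k$ if $w_k=0$. This needs at most $\min\{k+1,n\}$ basis vectors and $O(n)$ operations for each of them. For $q-1\le n$, the choice $p=\lfloor n/(q-1)\rfloor$ therefore gives $O(n)$ work per reflection, and it ensures $\ell\le\nu$. With short memory, $\mathcal T_{k+1}\subset\mathcal T_k\cup\{k+1\}$ and $|\mathcal T_k|\le1+\log_2(k+1)$, so only $O(\log k)$ vectors are stored.

If $A$ is rank deficient or underdetermined, all iterates lie in $x_0+\operatorname{range}(A^T)$. The results below then hold on the row space, with $n$ replaced by the rank and $x_*$ the solution nearest to $x_0$.

\section{Convergence analysis}

Let $\E_k$ denote expectation conditional on the first $k$ outer steps. Since $d_k\in V_{k+1}$, we have $\|e_{k+1}\|\le\|e_k-d_k\|\le\|e_k\|$. Hence the error never increases, and the bound $\gamma^{pk}$ of \cite{YLZ} remains valid. Define
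\[
f_q(\mu)=\frac1q\sum_{j=0}^{q-1}(1-2\mu)^j,\qquad B=I-f_q(M)^p,\qquad
\chi=\begin{cases}1,&q=2,\\ 2+2(q-1)\mu_1,&q\ge3.\end{cases}
\]
Note that $1\le\chi\le2q$, and that $\chi\le4$ whenever $q-1\le\|A\|_F^2/\sigma_1^2$. We first bound the fluctuation of $d_k$ by the progress $\delta_k$.

\begin{lemma}\label{lem:mom}
The matrix $B$ satisfies
\begin{equation}\label{eq:B}
0\prec B\preceq I,\qquad B\preceq\ell M,\qquad B^{-1}\preceq I+(\ell M)^{-1}.
\end{equation}
Moreover, $\E_kd_k=Be_k$ and $\E_k\delta_k\le2\|e_k\|_B^2$. For every $W\succeq0$ commuting with $M$,
\begin{align}
\E_k\|d_k-Be_k\|_W^2&\le\chi\,\vartheta(W)\,\E_k\delta_k,\label{eq:noise}\\
\E_k\big(e_k^T(d_k-Be_k)\big)^2&\le\chi\,\eta\,\|e_k\|_M^2\,\E_k\delta_k.\label{eq:noise2}
\end{align}
\end{lemma}

\begin{proof}
For $0<\mu\le1$ and every integer $t\ge1$, we claim that
\begin{equation}\label{eq:f}
\max\{0,1-(t-1)\mu\}\le f_t(\mu)\le\frac1{1+(t-1)\mu}.
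\end{equation}
The lower bounds follow from the geometric sum formula and Bernoulli's inequality. The upper bound holds for $t=1$, and $(t+1)f_{t+1}=1+(1-2\mu)tf_t$. If $\mu>1/2$, this gives $f_{t+1}\le1/(t+1)\le1/(1+t\mu)$. Otherwise, induction gives $f_{t+1}\le(1-\mu)/(1+(t-1)\mu)\le1/(1+t\mu)$. By \eqref{eq:f} and Bernoulli's inequality, $\max\{0,1-\ell\mu\}\le f_q(\mu)^p\le1/(1+\ell\mu)$, which proves \eqref{eq:B}.

Number the reflections of outer step $k$ by $j=1,\dots,\ell$. Let $v_j$ be the error of the point being reflected and $u_j$ the unit normal. If this is the $i$th reflection of its cycle, put $c_j=(q-i)/q$. The reflected error is
\[
(I-2u_ju_j^T)v_j=\mathcal Lv_j+\xi_j,\qquad \xi_j=-2(u_ju_j^T-M)v_j,
\]
and the $\xi_j$ are martingale differences. Unrolling the recursion yields
\begin{equation}\label{eq:mart}
e_k-d_k=f_q(M)^pe_k+\sum_{j=1}^{\ell}S_j\xi_j ,
\end{equation}
where $S_j$ is $\frac1q\sum_{t=0}^{q-i-1}\mathcal L^t$ times a power of $f_q(M)$. Thus $S_j$ is a fixed polynomial in $M$ with $\|S_j\|\le c_j$. In particular $\E_kd_k=Be_k$, and \eqref{eq:delta} gives $\E_k\delta_k\le2\|e_k\|_B^2$.

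For $1\le t\le q-1$, inequality \eqref{eq:f} implies
\[
\sum_{i=1}^t(I-\mathcal L^i)=(t+1)\big(I-f_{t+1}(M)\big)\succeq\frac{t(t+1)}{1+t\mu_1}M .
\]
The left side is therefore at least $(2t^2/\chi)M$ when $q\ge3$. The same is true for $q=2$, because $I-\mathcal L=2M$. Given $v_j$, the point $i$ reflections later in the same cycle lies at mean squared distance $2v_j^T(I-\mathcal L^i)v_j$ from $x_*+v_j$. Hence \eqref{eq:var} gives
\begin{equation}\label{eq:diss}
\E_k\delta_k=\frac2{q^2}\sum_{j=1}^\ell\sum_{i=1}^{qc_j}\E_k\,v_j^T(I-\mathcal L^i)v_j
\ge\frac4\chi\sum_{j=1}^\ell c_j^2\,\E_k\|v_j\|_M^2 .
\end{equation}

We now bound variances by second moments. Since $S_jWS_j\preceq c_j^2W$,
\[
\E_k\|S_j\xi_j\|_W^2\le4c_j^2\,\E_k\big[(u_j^TWu_j)(u_j^Tv_j)^2\big]
\le4c_j^2\,\vartheta(W)\,\E_k\|v_j\|_M^2 .
\]
Similarly, the Cauchy--Schwarz inequality applied conditionally on $v_j$ gives
\[
\E_k(e_k^TS_j\xi_j)^2\le4\,\E_k\big[(u_j^TS_je_k)^2(u_j^Tv_j)^2\big]
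\le4c_j^2\,\eta\,\|e_k\|_M^2\,\E_k\|v_j\|_M^2 .
\]
The cross terms arising from \eqref{eq:mart} have mean zero. Summing over $j$ and using \eqref{eq:diss} proves \eqref{eq:noise} and \eqref{eq:noise2}.
\end{proof}

Lemma \ref{lem:mom} already yields acceleration. The two orthogonality relations used in the next proof come from Nemirovski's subspace method; see \cite{NZ}. For exact gradients, parameter-free acceleration with $O(\log k)$ search directions was recently obtained in \cite{KDG}.

\begin{theorem}\label{th:acc}
Let $N=k\ell$ and $K_0=\sqrt{(\chi\nu+(\chi+2)\ell)(\mu_n^{-1}+\ell)}$. Then Algorithm \ref{alg} satisfies
\[
\E\|x_k-x_*\|^2\le\|x_0-x_*\|^2\cdot
\begin{cases}\exp(1-N/K_0)&\text{with full memory},\\
4\cdot2^{-N/(2K_0)}&\text{with short memory}.\end{cases}
\]
\end{theorem}

\begin{proof}
Put $\rho_i=\E\|e_i\|^2$, $\Lambda_0=2+\chi(1+\nu/\ell)$ and $\kappa=K_0/\ell>1$. Comparing $x_{i+1}$ with $x_i-d_i$ and with $x_i-d_i/2$, and using \eqref{eq:delta}, we get
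\[
\|e_i\|^2-\|e_{i+1}\|^2\ge\max\{\delta_i,\ e_i^Td_i/2\}.
\]
By \eqref{eq:B}, $\vartheta(B^{-1})\le1+\nu/\ell$. Lemma \ref{lem:mom} thus gives
\[
\E\|d_i\|_{B^{-1}}^2\le\E\|e_i\|_B^2+\chi(1+\nu/\ell)\,\E\delta_i\le\Lambda_0(\rho_i-\rho_{i+1}).
\]

Fix integers $t\ge0$ and $w\ge1$. In the short memory case, assume that $w$ is a power of two dividing $t$, so that $t\in\mathcal T_{i-1}$ for $t<i<t+w$. In either case $V_i$ contains $x_i-x_t$ and $d_t+\dots+d_{i-1}$ for these $i$. As $e_i\perp V_i$,
\[
e_i^Te_t=\|e_i\|^2,\qquad e_i^T(d_t+\dots+d_{i-1})=0,\qquad t\le i<t+w .
\]
Let $g=d_t+\dots+d_{t+w-1}$. Since $\E_iB^{-1}d_i=e_i$, it follows that
\[
\E\,e_t^TB^{-1}g=\sum_{i=t}^{t+w-1}\rho_i,\qquad
\E\|g\|_{B^{-1}}^2=\sum_{i=t}^{t+w-1}\E\|d_i\|_{B^{-1}}^2\le\Lambda_0\rho_t .
\]
Also $\E\|e_t\|_{B^{-1}}^2\le(1+(\ell\mu_n)^{-1})\rho_t$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sum}
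\sum_{i=t}^{t+w-1}\rho_i\le\kappa\rho_t .
\end{equation}

With full memory, let $w\to\infty$. The tails $R_t=\sum_{i\ge t}\rho_i$ satisfy $R_{t+1}\le(1-1/\kappa)R_t$ and $R_0\le\kappa\rho_0$. If $t=k+1-\lceil\kappa\rceil\ge0$, monotonicity of $\rho_i$ gives $\kappa\rho_k\le R_t\le\kappa\exp(1-k/\kappa)\rho_0$. For smaller $k$ the claim is trivial.

With short memory, choose the power of two $w=c\kappa$ with $2\le c<4$. Then \eqref{eq:sum} gives $\rho_{t+w}\le\rho_t/c$ whenever $w$ divides $t$. Hence $\rho_k\le c^{1-k/(c\kappa)}\rho_0$, and the claim follows from $c^{1/c}\ge\sqrt2$ on $[2,4]$.
\end{proof}

If $\ell\le\nu$, then $K_0\le\sqrt{8\chi\nu/\mu_n}$. If $q=2$ and $\ell/\nu\to0$, then $K_0\sim\sqrt{\nu/\mu_n}$, so full memory also recovers the constant in the tuned rate of \cite{GHRS}.

To pass beyond this rate, we measure by determinants how much of the outlying singular subspaces has been captured. Determinants play a related role in Kaporin's analysis of conjugate gradients \cite{Ka}. For $W\succ0$ and a subspace $V$ with orthonormal basis matrix $U$, put $D_W(V)=\det(U^TWU)$ and $D_W(\{0\})=1$. For a unit vector $w\perp V$, the Gram determinant formula reads
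\begin{equation}\label{eq:gram}
D_W(V+\spn\{w\})=D_W(V)\,\dist_W^2(w,V).
\end{equation}
As $V$ grows from $\{0\}$ to $\mathbb R^n$, the quantity $D_W(V)$ therefore decreases from $1$ to $\det W$ if $W\preceq I$, and increases from $1$ to $\det W$ if $W\succeq I$.

The next lemma is deterministic. It shows that progress measured against a weaker norm is enough for convergence.

\begin{lemma}\label{lem:det}
Let $0\prec J\preceq I$, and use full memory. Suppose that $0=t_0<t_1<\dots<t_P\le k$ and $\|e_{t_i}-e_{t_{i+1}}\|\ge\frac12\|e_{t_i}\|_J$ for $0\le i<P$. Then
\[
\|e_k\|^2\le(\det J)^{-3}\exp(-P/33)\,\|e_0\|^2 .
\]
\end{lemma}

\begin{proof}
We may assume $e_k\ne0$. Note that $e_t$ is the orthogonal projection of $e_0$ onto $V_t^\perp$. Set
\[
\Gamma(V)=\frac{D_J(V)}{D_{J^{-1}}(V)},\qquad \Phi(V)=\Gamma(V)\,\dist_J^2(e_0,V).
\]
Both factors of $\Phi$ are nonincreasing in $V$. We have $\Phi(V_0)\le\|e_0\|^2$. Also $\Phi(V_k)\ge(\det J)^3\|e_k\|^2$, because $\Gamma\ge(\det J)^2$ and $J\succeq(\det J)I$.

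Fix $i<P$, and write $V=V_{t_i}$ and $e=e_{t_i}$. Let $w$ be the unit vector along $e-e_{t_{i+1}}$, and put $V'=V+\spn\{w\}\subset V_{t_{i+1}}$. Then $w\perp V$ and $e^Tw=\|e-e_{t_{i+1}}\|\ge\frac12\|e\|_J$. It suffices to prove $\Phi(V')\le\frac{32}{33}\Phi(V)$.

Let $Q$ be an orthonormal basis matrix of $V^\perp$, and write $e=Q\hat e$ and $w=Q\hat w$. In these coordinates, $\dist_J^2(\cdot,V)$ and $\dist_{J^{-1}}^2(\cdot,V)$ are the quadratic forms of the Schur complements
\[
G_1=(Q^TJ^{-1}Q)^{-1},\qquad G_2=(Q^TJQ)^{-1},
\]
respectively. We have $G_1\preceq I\preceq G_2\preceq G_1^{-1}$, where the last inequality expresses $\dist_{J^{-1}}(v,V)\le\|v\|_{J^{-1}}$. Put $g_1=\hat w^TG_1\hat w\le1$ and $g_2=\hat w^TG_2\hat w\ge1$. By \eqref{eq:gram}, $\Gamma(V')=(g_1/g_2)\Gamma(V)$, so we are done if $g_1/g_2\le32/33$.

Otherwise $g_2-g_1\le1/32$. The vector $y=G_1\hat w$ satisfies $\|\hat w-y\|^2+\|y\|^2_{G_1^{-1}-I}=1-g_1$. Consequently,
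\[
\|\hat w-y\|_{G_2}^2\le\|\hat w-y\|^2+2\|y\|_{G_2-I}^2+2\|\hat w\|_{G_2-I}^2
\le2(g_2-g_1)\le\tfrac1{16}.
\]
Since $\|\hat e\|_{G_2^{-1}}=\|e\|_J$, we obtain $\hat e^Ty\ge e^Tw-\frac14\|e\|_J\ge\frac14\|e\|_J$. Therefore
\[
\dist_J^2(e,V')=\dist_J^2(e,V)-\frac{(\hat e^Ty)^2}{g_1}\le\frac{15}{16}\dist_J^2(e,V).
\]
As $e-e_0\in V$ and $15/16<32/33$, the proof is complete.
\end{proof}

We can now state the main result. For integers $r,s\ge0$ with $r+s<n$, define
\[
C=\min\{I,\mu_{r+1}M^{-1}\},\qquad J=\min\{I,M/\mu_{n-s}\},
\]
where the minima are taken eigenvalue by eigenvalue. Put
\begin{gather*}
L_+=\sum_{j\le r}\ln\frac{\sigma_j}{\sigma_{r+1}},\qquad
L_-=\sum_{j>n-s}\ln\frac{\sigma_{n-s}}{\sigma_j},\\
\omega=\max\big\{\vartheta(C),\min\{1,\ell\mu_{r+1}\}\big\},\qquad
K=\nu+\sqrt{\nu\omega/\mu_{n-s}} .
\end{gather*}
Thus $\det C=\exp(-2L_+)$ and $\det J=\exp(-2L_-)$. If $\ell\le\nu$, then $\omega\le\min\{1,\nu\mu_{r+1}\}$, and so
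\begin{equation}\label{eq:K}
K\le\min\Big\{2\nu\,\frac{\sigma_{r+1}}{\sigma_{n-s}},\ \nu+\sqrt{\nu/\mu_{n-s}}\Big\}.
\end{equation}

\begin{theorem}\label{th:main}
Let $\ell\le\nu$ and $N=k\ell$. For all $r,s\ge0$ with $r+s<n$, Algorithm \ref{alg} with full memory satisfies
\[
\E\|x_k-x_*\|^2\le
2\exp\Big(6L_-+\frac{\min\{\nu,\eta\ell\}}{50K}L_+-\frac N{544\chi K}\Big)\|x_0-x_*\|^2 .
\]
In particular, the mean squared error is reduced by the factor $\varepsilon$ as soon as
\[
N\ge11\chi\min\{\nu,\eta\ell\}L_++544\chi K\big(6L_-+\ln(2/\varepsilon)\big).
\]
\end{theorem}

\begin{proof}
We split the run into phases of the kind counted in Lemma \ref{lem:det}. We then construct gains $Z_i$ whose conditional means are bounded below, and whose sum is controlled by the number of phases.

\emph{Step 1: moments.} Set
\[
\Lambda=\frac{5\chi\nu}\ell,\quad \tau=3\chi\omega,\quad
h=5\chi\min\Big\{\frac\nu\ell,\eta\Big\},\quad
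\frac1\beta=1+\frac1{\ell\mu_{n-s}},\quad T=\frac{8\chi K}\ell,\quad \alpha=\frac hT .
\]
Since $\ell\le\nu\le K$ and $\omega\le1$, we have $T\ge1$, $\alpha\le5/8$ and
\begin{equation}\label{eq:T}
\frac{4\Lambda\tau}\beta=\frac{60\chi^2}{\ell^2}\Big(\nu\ell\omega+\frac{\nu\omega}{\mu_{n-s}}\Big)\le T^2 .
\end{equation}
Write $\psi_i=\|e_i\|_B^2$ and $Y_i=e_i^Td_i$, so that $\E_iY_i=\psi_i$. We claim that
\begin{equation}\label{eq:three}
\E_i\|d_i\|_{B^{-1}}^2\le\Lambda\psi_i,\qquad
\E_i\|d_i\|_C^2\le\tau\psi_i,\qquad \E_iY_i^2\le h\psi_i^2 .
\end{equation}
Lemma \ref{lem:mom} gives $\E_i\|d_i-Be_i\|_{B^{-1}}^2\le4\chi(\nu/\ell)\psi_i$, which implies the first bound. The second follows from \eqref{eq:noise} and $BC\preceq\min\{1,\ell\mu_{r+1}\}I$. For the third, the conditional variance of $Y_i$ is at most $\psi_i\,\E_i\|d_i-Be_i\|_{B^{-1}}^2\le4\chi(\nu/\ell)\psi_i^2$. It is also at most $4\chi\eta\psi_i^2$ by \eqref{eq:noise2}, since \eqref{eq:B} implies $M\preceq2B$.

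\emph{Step 2: phases and gains.} Let $t_0=0$, and let $t_{j+1}$ be the first $i>t_j$, if any, with $\|e_{t_j}-e_i\|\ge\frac12\|e_{t_j}\|_J$. The steps $t_j\le i<t_{j+1}$ form a phase. If $e_i=0$, put $Z_i=1$. Otherwise, let $t$ be the start of the phase containing $i$, and put $g=\|e_t\|_J^2>0$. Both are determined by the first $i$ outer steps, and
\begin{equation}\label{eq:phase}
\|e_t\|^2-\|e_i\|^2=\|e_t-e_i\|^2\le g/4 .
\end{equation}
For this phase, define
\[
\phi_j=\frac\beta g\dist_{B^{-1}}^2(Je_t,V_j),\qquad j\ge t.
\]
This sequence is nonincreasing. It lies in $[0,1]$, because \eqref{eq:B} gives $JB^{-1}\preceq\beta^{-1}I$. Finally, set
\[
X_i=\frac{Y_i^2}{g\|d_i\|_C^2+Y_i^2/\alpha},\qquad Z_i=\phi_i-\phi_{i+1}+X_i,
\]
with $X_i=0$ if $d_i=0$. Then $0\le X_i\le\alpha$ and $0\le Z_i\le2$.

\emph{Step 3: the mean gain.} We show that $\E_iZ_i\ge1/T$. This is clear if $e_i=0$. Otherwise, let $v\in Je_t+V_i$ have minimal $B^{-1}$-norm. Using $e_i\perp V_i$, $\|Je_t\|^2\le g$ and \eqref{eq:phase}, we find
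\[
v^Te_i=e_t^TJe_i=g-(Je_t)^T(e_t-e_i)\ge g/2 .
\]
For $\lambda=g/(2\Lambda\psi_i)$, the vector $v-\lambda d_i$ belongs to $Je_t+V_{i+1}$, and
\[
\E_i\|v-\lambda d_i\|_{B^{-1}}^2\le\|v\|_{B^{-1}}^2-\lambda g+\lambda^2\Lambda\psi_i
=\|v\|_{B^{-1}}^2-\frac{g^2}{4\Lambda\psi_i}.
\]
With $\zeta=\tau g/\psi_i$, inequality \eqref{eq:T} now gives $\E_i(\phi_i-\phi_{i+1})\ge\zeta/T^2$. The Cauchy--Schwarz inequality and \eqref{eq:three} give
\[
\E_iX_i\ge\frac{\psi_i^2}{g\tau\psi_i+h\psi_i^2/\alpha}=\frac1{\zeta+T}\ge\frac1T-\frac\zeta{T^2}.
\]
Adding the two estimates proves $\E_iZ_i\ge1/T$. By convexity, $\exp(-z/66)\le1-z/68$ on $[0,2]$. Successive conditioning therefore yields
\begin{equation}\label{eq:exp}
\E\exp\Big(-\frac1{66}\sum_{i<k}Z_i\Big)\le\exp\Big(-\frac k{68T}\Big).
\end{equation}

\emph{Step 4: the total gain.} Assume $e_k\ne0$, and put $R_i=D_C(V_i)/D_C(V_{i+1})\ge1$. Then $\sum_{i<k}\ln R_i\le-\ln\det C=2L_+$. Recall that $w_i$ is the component of $d_i$ orthogonal to $V_i$. If $w_i\ne0$, then \eqref{eq:gram} and the definition of $x_{i+1}$ give
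\[
R_i=\frac{\|w_i\|^2}{\dist_C^2(d_i,V_i)}\ge\frac{\|w_i\|^2}{\|d_i\|_C^2},\qquad
\|e_i\|^2-\|e_{i+1}\|^2=\frac{Y_i^2}{\|w_i\|^2}.
\]
Since $1-1/R_i\le\ln R_i$, we obtain
\begin{equation}\label{eq:X}
X_i=\frac{X_i}{R_i}+X_i\Big(1-\frac1{R_i}\Big)
\le\frac{\|e_i\|^2-\|e_{i+1}\|^2}g+\alpha\ln R_i .
\end{equation}
This also holds if $w_i=0$, because then $Y_i=0$.

Consider the steps $i<k$ of one phase. The differences $\phi_i-\phi_{i+1}$ sum to at most $1$. For the last of these steps use $X_i\le\alpha$, and for the others use \eqref{eq:X} and \eqref{eq:phase}. The gains of the phase then sum to at most $1+\frac14+\alpha+\alpha\sum\ln R_i$, and $1+\frac14+\alpha<2$. With $P=\max\{j:t_j\le k\}$, it follows that
\[
\sum_{i<k}Z_i\le2(P+1)+2\alpha L_+ .
\]
Inserting the resulting lower bound for $P$ into Lemma \ref{lem:det} gives
\[
\|e_k\|^2\le\exp\Big(6L_-+\frac{1+\alpha L_+}{33}-\frac1{66}\sum_{i<k}Z_i\Big)\|e_0\|^2 ,
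\]
which is trivially true also when $e_k=0$. Take expectations and apply \eqref{eq:exp}. The theorem follows from $\exp(1/33)<2$, $\alpha/33\le\min\{\nu,\eta\ell\}/(50K)$ and $68T\ell=544\chi K$.
\end{proof}

For fixed $q$, Theorem \ref{th:main} and \eqref{eq:K} imply \eqref{eq:intro}. The choice $r=s=0$ gives $K\le2\sqrt{\nu/\mu_n}$, which is again the accelerated rate. The algorithm does not involve $r$ or $s$, so it always obeys the best of these bounds. We have not tried to optimize the numerical constants.

\section{Examples}

The examples in this section are analytical, and no numerical experiments are reported. Throughout, $q$ is fixed, $\ell\le n$, $n\ge3$, and the rows have unit length.

\medskip\noindent{\bf Example 1.}
Let $A$ be square, so that $\nu=n$ and $\mu_n=\sigma_n^2/n$. Suppose that $\sigma_{r+1}\le2\sigma_{n-s}$. Since $\sigma_1\le\sqrt n$, the complexities are as follows.
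\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}\hline
RRS with prescribed convex weights, by \eqref{eq:barrier}&$\Omega(n\sigma_n^{-2}\ln\frac1\varepsilon)$\\\hline
Tuned accelerated Kaczmarz \cite{LW,GHRS}&$O(n\sigma_n^{-1}\ln\frac1\varepsilon)$\\\hline
Algorithm \ref{alg}, short memory&$O(n\sigma_n^{-1}\ln\frac1\varepsilon)$\\\hline
Algorithm \ref{alg}, full memory&$O\big(n(r+s)\ln\frac n{\sigma_n}+n\ln\frac1\varepsilon\big)$\\\hline
\end{tabular}
\end{center}
Here $\sigma_n$ can be arbitrarily small already for $r=0$ and $s=1$. To see this, replace the last row of the identity by $(0,\dots,0,\cos\theta,\sin\theta)$. The singular values are $1$ and $\sqrt{1\pm\cos\theta}$. The gain over the accelerated bound is thus unbounded. The condition number in the guarantee of \cite{DNRY} also remains of order $1/\sigma_n$ for this matrix, even if $n/2$ large singular values are removed.

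\medskip\noindent{\bf Example 2.}
Let $A$ be tall, with leverage scores $a_i^T(A^TA)^{-1}a_i=O(n/m)$. Then $\nu=O(n)$, and \eqref{eq:intro} contains no factor $m$. In contrast, every iteration of conjugate gradients on the normal equations reads all $m$ rows. If also $\eta=O(1)$, the large outliers cost only $O(\ell L_+)$ reflections.

\medskip\noindent{\bf Example 3.}
A standard chain construction (compare \cite{LS}) shows that a bound in terms of $\mu_n$ and $\nu$ alone cannot improve on the order $\sqrt{\nu/\mu_n}$. Let $0<\theta<1$ and $x_0=0$, and normalize the equations
\[
x(1)=1,\qquad x(i)-\theta x(i-1)=0,\quad 2\le i\le n.
\]
Then $x_*(i)=\theta^{i-1}$ and $\sigma_n\ge(1-\theta)/\sqrt2$, so $(1-\theta^2)/n\le3\sqrt{\mu_n/\nu}$. Consider any method that forms affine combinations of its points and reflects them in the row just drawn. If all its points are supported on the first $j$ coordinates, only row $j+1$ can enlarge the support, and only to the first $j+1$ coordinates. That row has probability $1/n$. A point with this support has relative squared error at least $\theta^{2j}-\theta^{2n}$. After $N$ draws, the relative mean squared error is therefore at least
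\[
\Big(1-\frac{1-\theta^2}n\Big)^N-\theta^{2n}\ge\big(1-3\sqrt{\mu_n/\nu}\,\big)^N-\theta^{2n},
\]
and the last term tends to zero as $n\to\infty$.

\section{Conclusions}

Minimal-error restarts improve the complexity of the restarted randomized surrounding method from order $\mu_n^{-1}$ to order $\sqrt{\nu/\mu_n}$, with the same sampling rule and no spectral parameters. With full memory, large and small outlying singular values enter only through their logarithms. The analysis assumes a consistent system and exact arithmetic, and it claims no improvement over the best solvers that precondition the whole matrix. It remains open whether the outlier bound holds with short memory, and how the search behaves under rounding errors and noise.

\begin{thebibliography}{99}\small
\bibitem{AL} O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, \emph{Numer. Math.} 48 (1986), 499--523.
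\bibitem{DNRY} M. Derezi\'nski, D. Needell, E. Rebrova and J. Yang, Randomized Kaczmarz methods with beyond-Krylov convergence, arXiv:2501.11673.
\bibitem{FQ} O. Fercoq and Z. Qu, Restarting the accelerated coordinate descent method with a rough strong convexity estimate, arXiv:1803.05771.
\bibitem{GK} W. B. Gearhart and M. Koshy, Acceleration schemes for the method of alternating projections, \emph{J. Comput. Appl. Math.} 26 (1989), 235--249.
\bibitem{GHRS} R. M. Gower, F. Hanzely, P. Richt\'arik and S. U. Stich, Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization, \emph{NeurIPS}, 2018.
\bibitem{GXHX} L. Guo, R. Xiang, D. Han and J. Xie, Enhanced randomized Douglas--Rachford method for linear systems: improved probabilities and adaptive momentum, arXiv:2506.10261.
\bibitem{HSX} D. Han, Y. Su and J. Xie, Randomized Douglas--Rachford methods for linear systems: improved accuracy and efficiency, \emph{SIAM J. Optim.} 34 (2024); arXiv:2207.04291.
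\bibitem{Ka} I. E. Kaporin, New convergence results and preconditioning strategies for the conjugate gradient method, \emph{Numer. Linear Algebra Appl.} 1 (1994), 179--210.
\bibitem{BSLS} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, Big-step-little-step: efficient gradient methods for objectives with multiple scales, \emph{COLT}, 2022.
\bibitem{KDG} I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.
\bibitem{LS} Y. T. Lee and A. Sidford, Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems, \emph{FOCS}, 2013.
\bibitem{LW} J. Liu and S. J. Wright, An accelerated randomized Kaczmarz algorithm, \emph{Math. Comp.} 85 (2016), 153--178.
\bibitem{NZ} G. Narkiss and M. Zibulevsky, Sequential subspace optimization method for large-scale unconstrained problems, Technical report, Technion, 2005.
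\bibitem{Ri} J. Rieger, Generalized Gearhart--Koshy acceleration for the Kaczmarz method, \emph{Math. Comp.} 92 (2023), 1251--1272.
\bibitem{Shao} C. Shao, Reflective block Kaczmarz algorithms for least squares, arXiv:2407.19226.
\bibitem{St} S. Steinerberger, Surrounding the solution of a linear system of equations from all sides, \emph{Quart. Appl. Math.} 79 (2021), 419--429.
\bibitem{SV} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, \emph{J. Fourier Anal. Appl.} 15 (2009), 262--278.
\bibitem{SHX} Y. Sun, D. Han and J. Xie, Connecting randomized iterative methods with Krylov subspaces, preprint, 2025.
\bibitem{YLZ} J.-F. Yin, N. Li and N. Zheng, Restarted randomized surrounding methods for solving large linear equations, arXiv:2205.01388.
\bibitem{ZHSX} Y. Zeng, D. Han, Y. Su and J. Xie, On adaptive stochastic heavy ball momentum for solving linear systems, arXiv:2305.05482.
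\end{thebibliography}
\end{document}
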